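\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{{\mathsf T}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Tight Bounds for Learning Noisy Optical Physical Unclonable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of noisy challenge-response pairs needed to learn a linear optical physical unclonable function (PUF) is determined up to a constant factor. With $N$ mask pixels, $M$ camera pixels, $\tau$-subgaussian noise, uniform accuracy $\ve\le\tau$ and failure probability $\delta$, it is $\Theta(\tau^2\ve^{-2}N^2[M\ln(1+N/M)+\ln(M/\delta)])$. An adaptive algorithm attains this bound in time linear in the data it reads. This improves the $N^4$ bound of Albright, Gelfand and Dixon (2023) and, when $M=o(N)$, the $N^3$ rate that van Doornmalen et al.\ (2026) proved optimal for general quadratics. For weakly nonlinear media of order $d$, where the bound of Albright et al.\ has exponent $8d+4$ in $N$, we show that the optimal exponent is $4d+2$ for fixed $M$, and $4d+3$ for nonadaptive challenges or $M\ge N^{2d+1}$. The exponent $4d+3$ is attained in polynomial time, while $4d+2$ is a bound on samples only.
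\end{abstract}

\section{Introduction}
A physical unclonable function (PUF) replaces a stored key by the behavior of a disordered object. The object is authenticated through its challenge-response pairs (CRPs), so it is useful only until an adversary has seen enough CRPs to predict the others. A designer therefore needs to know how many CRPs that takes.

In an optical PUF \cite{Pappu}, laser light crosses a scattering token and a camera records the speckle pattern. R\"uhrmair et al.\ \cite{RHU} proposed an integrated design whose challenge is an image on a mask, and observed that regression breaks it when the medium is linear and there is no noise. Albright, Gelfand and Dixon \cite{AGD} extended this attack to subgaussian noise and weakly nonlinear media. Suppose that the mask has $N$ pixels, the camera has $M$ pixels, and the noise is $\tau$-subgaussian. Suppose also that every response must be predicted to within $\ve$, except with probability $\delta$. Put
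\[
\rho=\tau^2/\ve^2,\qquad L=\ln(M/\delta),\qquad k=2d+1,
\]
where $d$ is the order of the nonlinearity and $d=0$ is the linear case. The bound of \cite{AGD} is $O(\rho N^{4k}(L+\ln N)/\xi)$ random CRPs, where $\xi$ is the least nonzero eigenvalue of a moment matrix of the challenges.

Two lines of work bear on this bound. Van Doornmalen, Molina, Verdugo and Verschae \cite{DMVV} proved that uniformly learning a bounded polynomial of fixed degree $D$ on the Boolean cube takes $\Theta(\rho N^D(N+\ln(1/\delta)))$ noisy queries, even adaptively. For binary masks this gives $O(\rho N^{2k}(N+L))$ CRPs, the best earlier bound we know of. Their lower bound concerns arbitrary polynomials, whereas an intensity is a squared modulus. On the Euclidean ball, Lattimore and Hao \cite{LH} showed that the square of one real linear form can be maximized with $N^2$ adaptive queries up to logarithms, while nonadaptive methods need $N^3$. Huang et al.\ \cite{Huang} obtained related bounds for low-rank matrices, with a dependence on eigenvalue gaps or a worse dependence on $\ve$. They also obtained the order $N^D$, up to logarithms, for short sums of $D$-th powers of orthogonal linear forms. These are results on maximizing one function. Learning a PUF means predicting $M$ functions on a whole cube from shared queries, and a nonlinear field need not have low tensor rank.

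In this paper we prove that the optimal number of CRPs for a linear medium is
\begin{equation}\label{eq:main}
\Theta\Big(\rho N^2\Big[M\ln\Big(1+\frac NM\Big)+\ln\frac M\delta\Big]\Big).
\end{equation}
The constants are absolute, and nothing is assumed about the transmission coefficients. Section~\ref{sec:fixed} settles the case of nonadaptive challenges, which includes the random challenges of \cite{AGD}. Sections~\ref{sec:lin} and \ref{sec:linlow} prove the two halves of Eq.~\ref{eq:main}. Section~\ref{sec:nonlin} shows that the squared modulus of an arbitrary complex polynomial of degree $k$ can be learned from $N^{2k}$ queries up to logarithms, and that this saving disappears at about $N^k$ camera pixels. Table~\ref{tab} compares the bounds. Borrowed techniques are credited where they are used.

\begin{table}[h]
\centering
\caption{CRPs needed to learn an optical PUF, in units of $\rho$. Here $\zeta>0$ is any constant.}
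\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & Linear & Weakly nonlinear, $k=2d+1$\\ \hline\hline
Random challenges \cite{AGD} & $O(N^4(L+\ln N)/\xi)$ & $O(N^{4k}(L+\ln N)/\xi)$\\ \hline
Binary masks, from \cite{DMVV} & $O(N^2(N+L))$ & $O(N^{2k}(N+L))$\\ \hline\hline
Nonadaptive (this paper) & $\Theta(N^2(N+L))$ & $\Theta(N^{2k}(N+L))$\\ \hline
Adaptive, upper (this paper) & $O(N^2[M\ln(1+N/M)+L])$ & $O(N^{2k}M^{1/k+\zeta}L\,\mathrm{polylog}\,N)$\\ \hline
Adaptive, lower (this paper) & $\Omega(N^2[M\ln(1+N/M)+L])$ & $\Omega(N^{2k}L+N^{k+1}\min\{M,N^k\})$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ for the semidefinite order. The positive constants $c,C$ may change from line to line. They depend only on $k$, and on $\zeta$ where it appears. A \emph{form} is a homogeneous polynomial, and $\norm q_\infty$ is the maximum of $|q|$ on the cube $[-1,1]^n$. A form $q$ of degree $i\ge1$ is the diagonal of the symmetric multilinear form
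\begin{equation}\label{eq:polar}
T_q(x_1,\dots,x_i)=\frac{i^i}{2^i\,i!}\sum_{s\in\{\pm1\}^i}s_1\cdots s_i\;q\Big(\frac{s_1x_1+\dots+s_ix_i}{i}\Big).
\end{equation}
When $n$ is a power of two, $H$ denotes an $n\times n$ Hadamard matrix, with rows $H_a\in\{\pm1\}^n$ and $H^\T H=nI$.

\subsection{Subgaussian Probability Distributions}
A random variable $X$ is $\sigma$-subgaussian if $\E e^{sX}\le e^{\sigma^2s^2/2}$ for all real $s$. Then $\Pr[X>t]\le e^{-t^2/2\sigma^2}$ for $t>0$. A combination $\sum a_iX_i$ of independent such variables is $\sigma\norm a$-subgaussian. A random vector is $\sigma$-subgaussian if its inner product with every unit vector is.

\begin{lem}[\cite{Ver}, Theorems 4.4.5 and 4.6.1]\label{lem:rm}
(a) An $n\times n$ matrix with independent $\sigma$-subgaussian entries has norm at most $C\sigma\sqrt n$ with probability at least $1-2e^{-n}$.

(b) If the rows of $U\in\R^{n\times r}$ are independent and $1$-subgaussian with identity covariance, then for $t>0$ we have $\norm{U^\T U-nI}\le C(\sqrt{n(r+t)}+r+t)$ with probability at least $1-2e^{-t}$.
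\end{lem}

\subsection{Physics of the PUF}
We use the model of \cite{AGD}. A challenge is a mask $b\in[0,1]^N$. The field at camera pixel $j$ is a complex polynomial $P_j(b)$ of degree at most $k=2d+1$ with $P_j(0)=0$, and the intensity is
\[
f_j(b)=|P_j(b)|^2 .
\]
This is exact for linear media, and it is the perturbative model of \cite{AGD} when $d\ge1$. The coefficients of $P_j$ are unrestricted. The response to the $t$-th challenge $b_t$ is $(f_j(b_t)+e_{tj})_{j\le M}$. The noise vectors $e_1,e_2,\dots$ are drawn independently of one another, from laws that do not depend on the challenges. Each coordinate is $\tau$-subgaussian, and the coordinates of one vector may be dependent.

\subsection{PAC-Learning}
As in \cite{AGD}, a learner must output functions $\hat f_j$ such that, for every PUF and every noise law in the model,
\begin{equation}\label{eq:pac}
\Pr\Big[\max_{j\le M}\ \sup_{b\in[0,1]^N}|\hat f_j(b)-f_j(b)|\le\ve\Big]\ge1-\delta .
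\end{equation}
Let $m^*$ be the least number of CRPs for which this is possible when challenges may depend on earlier responses. Let $m^*_{\rm na}$ be the least number when they may not. We assume $0<\delta\le1/4$ and $0<\ve\le\tau$. If $\tau<\ve$, the upper bounds hold with $\rho=1$. Time is counted in real operations, with cubic cost for diagonalizing a matrix.

Each algorithm below reserves in advance a separate block of CRPs for every measurement or subroutine it may use. It gives up if a step is impossible or overruns its block.

\section{Learning Optical PUF Behavior}
\subsection{Learning from Nonadaptive Challenges}\label{sec:fixed}
Put $\tilde f_j(x)=f_j((\mathbf 1+x)/2)$ for $x\in[-1,1]^N$. Interpolating $s\mapsto\tilde f_j(sx)$ at $2k+1$ fixed points of $[-1,1]$ writes each homogeneous part of $\tilde f_j$ at $x$ as a fixed linear combination of intensities. By Eq.~\ref{eq:polar}, $O(1)$ CRPs therefore measure the multilinear form of that part at any tuple of points of the cube, for all pixels at once. The error is a fixed linear function of the noise and is $C\tau$-subgaussian.

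The next lemma is a version for the solid cube of the upper bound in \cite{DMVV}. Hadamard probes are standard in optics \cite{Popoff}.

\begin{lem}\label{lem:had}
Let $T$ be an $i$-linear form on $\R^n$, $i\le2k$, whose values on $([-1,1]^n)^i$ can be measured with independent $\tau$-subgaussian errors. For $\beta>0$ and $0<p\le1/2$, a fixed list of $Cn^i(1+\tau^2\beta^{-2}(n+\ln(1/p)))$ measurements gives an $i$-linear form that, with probability at least $1-p$, is within $\beta$ of $T$ on $([-1,1]^n)^i$.
\end{lem}
\begin{proof}
Add unused coordinates so that $n$ is a power of two. Average $r$ measurements at each $i$-tuple of rows of $H$, and extend multilinearly. A point of the cube is $\sum_ac_aH_a$ with $\norm c\le1$, so the error at any fixed tuple is $\tau/\sqrt r$-subgaussian. The largest error occurs at one of the $2^{in}$ tuples of vertices. Choose $r$ so that $2^{in+1}e^{-r\beta^2/2\tau^2}\le p$.
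\end{proof}

\begin{thm}\label{thm:fixed}
For every $d\ge0$ we have $m^*_{\rm na}=\Theta(\rho N^{2k}(N+L))$, attained with $m$ CRPs in time $O(Mm)$. Moreover $m^*\ge c\rho N^{2k}L$.
\end{thm}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:had} to each homogeneous part with $\beta=\ve/(2k+1)$ and $p=\delta/((2k+1)M)$. Writing the distinct masks takes $O(N^{2k+1})$ operations, as does inverting $H$ along each axis for one pixel.

The lower bounds use Gaussian noise and powers of linear forms, as in \cite{LH,Huang}. By data processing, an event with probability at least $3/4$ under a law $\mu$ and at most $p$ under $\mu'$ forces
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu\,\|\,\mu')\ge\tfrac34\ln(1/p)-\ln2 .
\end{equation}
Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm1\}^N$, and let $f_j(b)=3\ve(2\ang{u_j,b}/N)^{2k}$. Each $f_j$ reaches at least $3\ve$ on a binary mask. Let $\mu_0$ be the joint law of these vectors and the run of the learner, with independent $\mathcal N(0,\tau^2)$ noise. Define $\mu_j$ in the same way with $f_j$ replaced by $0$. Under $\mu_j$ the challenges are independent of $u_j$, so $\E\ang{u_j,b_t}^{4k}\le CN^{2k}$. The chain rule gives
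\begin{equation}\label{eq:kl2}
\mathrm{KL}(\mu_j\,\|\,\mu_0)\le Cm/(\rho N^{2k}).
\end{equation}
Consider the event that $j$ is the only pixel whose estimate is at most $\ve$ on all binary masks. It has probability at least $3/4$ under $\mu_j$. Under $\mu_0$ these $M$ events are disjoint failures, so one has probability at most $\delta/M$. For that $j$, Eq.~\ref{eq:kl} bounds the divergence below by $L/4$. Hence $m^*\ge c\rho N^{2k}L$.

Nonadaptive challenges are independent of $u_1$ under $\mu_0$ too, so Eq.~\ref{eq:kl2} also bounds $\mathrm{KL}(\mu_0\|\mu_1)$. Let $\hat b$ maximize $\hat f_1$ over binary masks. Success under $\mu_0$ gives $f_1(\hat b)\ge\ve$, and so $|\ang{u_1,\hat b}|\ge N/4$. Under $\mu_1$ this has probability at most $2e^{-N/32}$. Thus $m^*_{\rm na}\ge c\rho N^{2k+1}$ for large $N$, and the previous bound covers bounded $N$.
\end{proof}

The upper bound can also be met with independent random challenges. The list has $O(N^{2k})$ masks, each repeated $\Theta(\rho(N+L))$ times. By a Chernoff bound, a constant factor more uniform draws from it supply all the repetitions.

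\subsection{Linear Scattering Media}\label{sec:lin}
\begin{thm}\label{thm:lin}
Let $d=0$ and $\Gamma=M\ln(1+N/M)+L$. Then $m^*=\Theta(\rho N^2\Gamma)$, attained with $m$ CRPs in time $O(Mm)$.
\end{thm}

At one pixel, $P(b)=\sum_it_ib_i$. Hence $f(b)=b^\T Ab$, where $A=VV^\T$ and $V=[\operatorname{Re}t,\operatorname{Im}t]\in\R^{N\times2}$. The quadratic part of $\tilde f$ is $x^\T Ax/4$, so we can measure $x^\T Ay$ for $x,y\in[-1,1]^N$.

The algorithm finds points that focus light on the pixel, in the spirit of wavefront shaping \cite{VM}, and uses them as references. It finds them by a noisy power method \cite{HP,Huang}, selects among them by volume \cite{GT}, and outputs a regularized Nystr\"om approximation \cite{WS}. The following lemma lets a power step stay inside the cube with no logarithmic loss. Here $\tanh$ acts coordinatewise.

\begin{lem}\label{lem:focus}
Let $\mathcal W\subseteq\R^N$ be a subspace of dimension at most $2$, and let $1\le n\le N$. Let $Z$ be a random $N\times4$ matrix such that $Zz$ is $\sigma$-subgaussian for each unit vector $z$. Let $S$ be an independent diagonal matrix of independent uniform signs. With probability at least $1-CN^6e^{-n}$, all $w\in\mathcal W$ and all unit $z$ satisfy $\norm{Zz}_1\le4N\sigma$ and
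\[
\Big\langle w,\tanh\frac{w+SZz}{2\sigma}\Big\rangle\ge N\sigma\ln\cosh\frac{\norm w_1}{2N\sigma}-14n\sigma .
\]
\end{lem}
\begin{proof}
Rescale so that $\sigma=1/2$. Put $\psi(w)=\sum_i\ln\cosh w_i$ and
\[
\Delta(w,z)=\psi(w+SZz)-\psi(SZz)-\psi(w)/2 .
\]
By convexity of $\psi$, the inner product is at least $\psi(w)/2+\Delta(w,z)$. By Jensen's inequality, $\psi(w)\ge N\ln\cosh(\norm w_1/N)$. It therefore suffices to prove the $\ell_1$ bound and $\Delta\ge-7n$.

Fix $w$ and $z$, and write $v=Zz$ and $\gamma_i=\tanh w_i$. The addition formula for $\cosh$ gives
\[
e^{-\Delta}=e^{-\psi(w)/2}\prod_i(1+S_{ii}\gamma_i\tanh v_i)^{-1}.
\]
Since $1-\gamma^2a\ge(1-a)^{\gamma^2}$ for $a,\gamma^2\in[0,1)$, the average of the product over $S$ is
\[
\prod_i(1-\gamma_i^2\tanh^2v_i)^{-1}\le\prod_i(\cosh v_i)^{2\gamma_i^2}\le e^{\sum_i\gamma_i^2v_i^2}.
\]
Introduce an independent standard Gaussian vector $g$, as in \cite{HKZ}. Then
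\[
\E e^{\sum\gamma_i^2v_i^2}=\E e^{\sqrt2\sum\gamma_ig_iv_i}\le\E e^{\sum\gamma_i^2g_i^2/4}
=\prod_i(1-\gamma_i^2/2)^{-1/2}\le\prod_i(1-\gamma_i^2)^{-1/4}=e^{\psi(w)/2}.
\]
So $\E e^{-\Delta}\le1$ and $\Pr[\Delta(w,z)<-n]\le e^{-n}$.

By a union bound over sign vectors, each column of $Z$ has $\ell_1$ norm at most $N$, except with probability $2^Ne^{-2N}\le e^{-n}$. Then $\norm{Zz}_1\le2N\norm z$ for all $z$. The function $\psi$ is $1$-Lipschitz in $\ell_1$, and $\psi(w)\ge\norm w_1-N$. Hence $\Delta\ge\psi(w)/2-4N\ge0$ whenever $\norm w_1\ge9N$. Take a $1$-net in $\ell_1$ of the remaining $w\in\mathcal W$ and a $1/N$-net of the unit sphere in $\R^4$. There are at most $CN^6$ pairs, and passing to the nearest pair changes $\Delta$ by at most $6$. A union bound gives $\Delta\ge-n-6\ge-7n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lin}]
We may assume that $N$ is a power of two. For a large constant $C_0$ and a small constant $c_0$, set
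\[
Q=\rho N^2,\qquad n=\lceil C_0\Gamma\rceil,\qquad\eta=c_0\ve,\qquad\sigma=\eta/N,\qquad\lambda=n\sigma .
\]
If $n>N$, Theorem~\ref{thm:fixed} suffices. So assume $n\le N$. Since $\Gamma\ge\min\{M,N\}\ln2$, this gives $M\le n\le N$. It also gives $\lambda\le\eta$.

\emph{Measurements.} Draw one diagonal sign matrix $S$. For $x,y$ in the cube we use two operations.
\begin{itemize}
\item[(G)] Measure $x^\T Ay$ with $c_1\sigma\sqrt n$-subgaussian error, where $c_1$ is a small constant. By averaging, this costs $O(Q/n)$ CRPs.
\item[(V)] Measure each entry of $HSAx$ with $\sigma\sqrt N$-subgaussian error, and multiply by $SH^\T/N$. This costs $O(Q)$ CRPs and returns $Ax+Sv$, where $v$ is a $\sigma$-subgaussian vector.
\end{itemize}
The errors in (G) and the vectors $v$ are fixed linear functions of disjoint blocks of noise. They are therefore mutually independent, and independent of the learner's random choices.

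\emph{Shared stage.} Draw $R\in\{\pm1\}^{N\times n}$ uniformly. Apply (G) to every entry of $R^\T AR$, and (V) to every column of $R$. These $O(nQ)$ CRPs serve all pixels. Everything below is done separately for each pixel.

Let the columns of $\Pi\in\R^{n\times2}$ be two leading orthonormal eigenvectors of the symmetrized estimate of $R^\T AR$. For a pair $X\in[-1,1]^{N\times2}$ of points, define
\[
Y=[R\Pi,X],\qquad G(X)=Y^\T AY,\qquad B(X)=\lambda I_2+V^\T YY^\T V .
\]
Applying (G) to the $O(n)$ new entries of $[R,X]^\T A[R,X]$ costs $O(Q)$ CRPs. Symmetrizing and compressing by $\operatorname{diag}(\Pi,I_2)$ gives an estimate $\hat G(X)$. Call $\det(\hat G(X)+\lambda I)$ the \emph{score} of $X$.

\emph{Rounds.} Start from $X=0$ and repeat the following steps.
\begin{enumerate}
\item Obtain $\hat G(X)$ and diagonalize $\hat G(X)+\lambda I=\sum_{a=1}^4d_az_az_a^\T$.
\item Apply (V) to both columns of $X$. With the shared data this gives $\hat W=AY+SZ$ for a noise matrix $Z$. Put $w_a=AYz_a$, $\hat w_a=\hat Wz_a$ and $x_a=\tanh(\hat w_a/2\sigma)$.
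\item Score every pair from $x_1,\dots,x_4$ and the two columns of $X$. If a pair has at least $8$ times the score of $X$, it replaces $X$. Otherwise stop and output
\[
\hat f(b)=\sum_{a=1}^4\frac{\ang{\hat w_a,b}^2}{d_a+\eta}.
\]
\end{enumerate}
We allow $r=\lceil1+2\log_2(1+4N/n)\rceil$ rounds. Since $M\le n\le N$, the total cost is $O((n+Mr)Q)=O(Q\Gamma)$. Apart from averaging responses, one pixel needs $O(nN^2)$ operations for the shared stage and $O(N^2)$ per round. This proves the time bound.

\emph{The good event.} We claim that, except with probability $CMrN^6e^{-cn}$, the following hold for all pixels and rounds:
\begin{itemize}
\item every estimate of $R^\T AR$ or of some $G(X)$ has error at most $\lambda/10$ in norm;
\item $V^\T RR^\T V\succeq(n/2)V^\T V$;
\item the conclusion of Lemma~\ref{lem:focus} holds for $Z$, with $\mathcal W$ the range of $V$.
\end{itemize}
The first follows from Lemma~\ref{lem:rm}(a) for small $c_1$. The second follows from Lemma~\ref{lem:rm}(b) with $t=cn$, applied to $R^\T$ times an orthonormal basis of $\mathcal W$. For the third, condition on $\Pi$, which is independent of $S$ and of all the vectors $v$. Then $Zz$ is a combination of independent vectors $v$ whose coefficients form a unit vector, so Lemma~\ref{lem:focus} applies. Since $\Gamma\ge\ln(1+N)+L$, the failure probability is at most $\delta$ for large $C_0$. Assume the good event from now on.

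\emph{The algorithm stops.} The matrix $R^\T AR$ has rank at most $2$, so the third eigenvalue of its estimate is at most $\lambda/10$. Its compression to the orthogonal complement of the columns of $\Pi$ thus has norm at most $\lambda/5$. Equivalently, $V^\T R(I-\Pi\Pi^\T)R^\T V\preceq(\lambda/5)I$, and therefore $B(0)\succeq(n/2)V^\T V$. For $x$ in the cube and $p=V^\T x$, we obtain
\begin{equation}\label{eq:contain}
pp^\T\preceq NV^\T V\preceq(2N/n)B(0).
\end{equation}
Hence $B(0)\preceq B(X)\preceq(1+4N/n)B(0)$ for every pair $X$. Next, $\det(G(X)+\lambda I)=\lambda^2\det B(X)$, and the score is between $0.9^4>1/2$ and $1.1^4<2$ times this number. Each replacement therefore at least doubles $\det B(X)$, and the algorithm stops within $r$ rounds.

\emph{What stopping implies.} Consider the last round. Write $B=B(X)$, $G=G(X)$ and $F=V^\T Y$, so that $G=F^\T F$ and $B=FF^\T+\lambda I$. Note that $d_a\ge0.9\lambda$. Fix $a$, and put $p'=V^\T x_a$ and $B'=B+p'p'^\T$. The values of $p^\T B'^{-1}p$ at $p'$ and at the two columns of $V^\T X$ sum to at most $2$. Subtracting $pp^\T$ for the smallest of them leaves a determinant of at least $\det B'/3$. The remaining pair was scored and rejected, so $\det B'/3\le32\det B$. This gives $p'^\T B^{-1}p'\le96$. Also
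\[
(Fz_a)^\T B(Fz_a)=z_a^\T(G^2+\lambda G)z_a\le\norm{(G+\lambda I)z_a}^2\le4d_a^2 .
\]
By Cauchy--Schwarz, $\ang{w_a,x_a}=\ang{Fz_a,p'}\le20d_a$. Lemma~\ref{lem:focus} now yields $\eta\ln\cosh(\norm{w_a}_1/2\eta)\le36d_a$. Since $\ln\cosh s\ge c\min\{s,s^2\}$ for $s\ge0$,
\begin{equation}\label{eq:stall}
\norm{w_a}_1^2\le Cd_a(d_a+\eta).
\end{equation}

\emph{Accuracy.} Fix a mask $b$. Put $p=V^\T b$, $y=F^\T p$ and $y_a=\ang{z_a,y}=\ang{w_a,b}$. Then $y_a^2\le Cd_a(d_a+\eta)$ by Eq.~\ref{eq:stall}. We pass from $f(b)$ to $\hat f(b)$ in four steps. First,
\[
f(b)=\norm p^2=y^\T(G+\lambda I)^{-1}y+\lambda p^\T B^{-1}p,
\]
and the last term lies in $[0,2\eta]$ by Eq.~\ref{eq:contain}. Second, with $E=\hat G-G$,
\[
(G+\lambda I)^{-1}-(\hat G+\lambda I)^{-1}=(\hat G+\lambda I)^{-1}\big[E+E(G+\lambda I)^{-1}E\big](\hat G+\lambda I)^{-1}.
\]
The bracket has norm at most $\lambda$. So $y^\T(G+\lambda I)^{-1}y$ differs from $\sum_ay_a^2/d_a$ by at most
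\[
\lambda\sum_ay_a^2/d_a^2\le C\lambda\sum_a(1+\eta/d_a)\le C\eta .
\]
Third, $0\le y_a^2/d_a-y_a^2/(d_a+\eta)\le C\eta$. Fourth, $\norm{\hat w_a-w_a}_1\le4\eta$, so
\[
|\ang{\hat w_a,b}^2-y_a^2|\le4\eta(2|y_a|+4\eta)\le C\eta(d_a+\eta).
\]
Together these give $|\hat f(b)-f(b)|\le C\eta$ with $C$ independent of $c_0$. Take $c_0=1/C$.
\end{proof}

\subsection{A Matching Lower Bound for Linear Media}\label{sec:linlow}
Logarithmic lower bounds based on the geometric growth of an overlap are known for matrix-vector queries \cite{SER}. Here we control that growth by the integration by parts behind the van Trees inequality \cite{GL}. We then show that a single mask cannot advance many pixels at once.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lin}]
Theorem~\ref{thm:fixed} gives $m^*\ge c\rho N^2L$. It remains to prove $m\ge c\rho N^2M\ln(1+N/M)$. Since $M\ln(1+N/M)\le N$, we may assume that $N$ exceeds a constant.

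Let $U=[u_1,\dots,u_M]\in\R^{N\times M}$ have independent standard Gaussian entries. Take $f_j(b)=K\ve\ang{u_j,b}^2/N^2$ for a large constant $K$, with independent $\mathcal N(0,\tau^2)$ noise. Put $x_t=b_t/\sqrt N$, so that $\norm{x_t}\le1$. After division by $\tau$, the responses are
\[
y_{tj}=\theta\ang{u_j,x_t}^2+e_{tj},\qquad\theta=\frac{K\ve}{N\tau},\qquad e_{tj}\sim\mathcal N(0,1).
\]
Let $\cF_t$ be generated by the learner's randomness and the first $t$ responses. Define
\[
B_{jt}=\E[u_ju_j^\T\mid\cF_t],\qquad\Lambda_{jt}=\norm{B_{jt}},\qquad\beta_{jt}=x_t^\T B_{j,t-1}x_t,\qquad E_{jt}=\theta^2\sum_{s\le t}\beta_{js}.
\]
Thus $E_{jt}$ measures the light sent to pixel $j$, and it is $\cF_{t-1}$-measurable. In Steps 1 and 2 we fix a pixel and omit $j$. For $v\ge0$, let $\nu(v)=\max\{t\le m:E_t\le v\}$. This is a stopping time.

\emph{Step 1: focusing requires light.} The posterior density of $u$ given $\cF_t$ has logarithmic gradient $-u+g_t$, where
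\[
g_t=2\theta\sum_{s\le t}\big(y_s-\theta\ang{u,x_s}^2\big)\ang{u,x_s}x_s .
\]
For a unit vector $z$, integration by parts gives $\E[\ang{u,z}\ang{u-g_t,z}\mid\cF_t]=1$. Using $\ang{u,z}\ang{g_t,z}\le(\ang{u,z}^2+\norm{g_t}^2)/2$, we get $\Lambda_t\le2+\E[\norm{g_t}^2\mid\cF_t]$. At the true $u$, the process $g_t=2\theta\sum_{s\le t}e_s\ang{u,x_s}x_s$ is a square-integrable martingale for the filtration generated by $U$ and $\cF_t$. Hence $\E\norm{g_{\nu(v)}}^2\le4\E E_{\nu(v)}\le4v$, and
\begin{equation}\label{eq:vt}
\E\Lambda_{\nu(v)}\le2+4v .
\end{equation}

\emph{Step 2: learning requires focusing.} By Markov's inequality, with probability at least $0.9$ at least half the coordinates of $u$ exceed $1/20$ in absolute value. In that case the maximum of $f$ over binary masks is at least $K\ve\norm u_1^2/4N^2\ge4\ve$, for large $K$. Let $\hat b$ maximize $\hat f$ over binary masks, and put $\hat x=\hat b/\sqrt N$. With probability at least $0.6$ we have $f(\hat b)\ge2\ve$, that is, $\ang{u,\hat x}^2\ge2N/K$. On the event $E_m\le v$ we have $\nu(v)=m$. So Eq.~\ref{eq:vt} gives
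\[
\Pr\big[E_m\le v,\ \ang{u,\hat x}^2\ge2N/K\big]\le\frac{K(2+4v)}{2N}\le0.1\qquad(0\le v\le cN).
\]
Thus $\Pr[E_m>v]\ge1/2$ in this range.

Set $n_0=M^{1/4}(N+M)^{3/4}$. We have $\nu(v)=t-1$ for $E_{t-1}\le v<E_t$. By Cauchy--Schwarz and Eq.~\ref{eq:vt},
\begin{equation}\label{eq:need}
\theta^2\,\E\sum_{t=1}^m\frac{\beta_t}{n_0+\Lambda_{t-1}}
=\int_0^\infty\E\frac{\mathbf 1\{E_m>v\}}{n_0+\Lambda_{\nu(v)}}\,dv
\ge\int_0^{cN}\frac{dv}{4(n_0+2+4v)}\ge c\ln\Big(1+\frac NM\Big).
\end{equation}
The last step uses $N/n_0\ge\frac12\min\{N/M,(N/M)^{1/4}\}$.

\emph{Step 3: the pixels compete.} Fix $t$. Write $x=x_t$, $B_j=B_{j,t-1}$, $\omega_j=1/(n_0+\norm{B_j})$ and $\Sigma=\sum_j\omega_jx^\T B_jx\in[0,M]$. Then
\[
\Sigma^2\le\Big\|\sum_j\omega_jB_jx\Big\|^2=\sum_j\omega_j^2\norm{B_jx}^2+\sum_{i\ne j}\omega_i\omega_j\ang{B_ix,B_jx}.
\]
The first sum is at most $\Sigma$, because $\norm{B_jx}^2\le\norm{B_j}\,x^\T B_jx$. Both the prior and the likelihood factor over pixels, so the $u_j$ are independent given $\cF_{t-1}$. The second sum is therefore $\E[a^\T\Omega a\mid\cF_{t-1}]$, where $a_j=\omega_j\ang{u_j,x}$ and $\Omega$ is $U^\T U$ with its diagonal set to zero. We have $\norm a\le\norm U/n_0$ and $\norm\Omega\le2\norm{U^\T U-NI}$. Integrating Lemma~\ref{lem:rm}(b) gives $\E\norm\Omega^2\le CM(N+M)$ and $\E\norm U^4\le C(N+M)^2$. Consequently
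\[
\E\Sigma^2\le\E\Sigma+CM^{1/2}(N+M)^{3/2}/n_0^2=\E\Sigma+C,
\]
which forces $\E\Sigma\le C$. Summing Eq.~\ref{eq:need} over the pixels now gives $Cm\theta^2\ge cM\ln(1+N/M)$. Finally, $\theta^{-2}=\rho N^2/K^2$.
\end{proof}

\subsection{Nonlinear Scattering Media}\label{sec:nonlin}
\begin{thm}\label{thm:nonlin}
Fix $d\ge1$ and $0<\zeta\le1/2$, and let $k=2d+1$. Then
\begin{equation}\label{eq:nl}
c\rho\big(N^{2k}L+N^{k+1}\min\{M,N^k\}\big)\le m^*\le C\rho N^{2k}M^{1/k+\zeta}L\,(\ln3N)^C .
\end{equation}
\end{thm}

Put $D=2k$. Let $\cS_n$ be the set of forms $|P|^2$, where $P$ is a complex form of degree $k$ on $\R^n$. Lemma~\ref{lem:had} learns all parts of the $\tilde f_j$ of degree below $D$ from $O(\rho N^{D-1}(N+L))$ CRPs. The part of degree $D$ lies in $\cS_N$, so the task is to learn this class.

We do not try to recover $P$, which $|P|^2$ does not determine. We first show that a bounded number of counterexamples, in the sense of equivalence queries \cite{Ang}, reduces the task to learning forms of degree at most $k$. Differentiating an equation of a class of forms and expanding it along a shift is a technique of Draisma \cite{Dra} and of Bik, Draisma and Eggermont \cite{BDE}. We need a version that tolerates noise and recovers every degree above $k$.

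\begin{lem}\label{lem:eq}
Let $h$ be an unknown difference of two members of $\cS_n$ with $\norm h_\infty\le1$. Suppose its values on the cube can be measured with independent $\sigma$-subgaussian errors, where $\sigma\ge1$. Let $0<\gamma,p\le1/2$. There is a procedure that proposes forms $\hat h$ of degree $D$, and continues whenever it is given a counterexample $y\in[-1,1]^n$ with $|h(y)-\hat h(y)|\ge\gamma$, with the following property. With probability at least $1-p$, it makes at most $C$ proposals and $C\sigma^2\gamma^{-C_1}n^{k+1}\ln(1/p)$ measurements, however the counterexamples are chosen. The constants depend only on $k$.
\end{lem}
\begin{proof}
\emph{Equations.} Let $u=3k+5$. Let $\cP_i$ be the space of real forms of degree $i$ in $s\in\R^u$, with the Euclidean norm on coefficients, and put $e=4\dim\cP_k$. Since $\dim\cP_{k+1}/\dim\cP_k=(u+k)/(k+1)>4$, we have $\dim\cP_i>e$ for all $i>k$. For $U\in\R^{n\times u}$, define $h_U\in\cP_D$ by $h_U(s)=h(Us)$. It is a difference of two members of $\cS_u$.

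The coefficients of such a difference are polynomials in $e$ real parameters, so any $e+1$ of them are algebraically dependent. For each set $J$ of $e+1$ coordinates of $\cP_D$, fix a nonzero polynomial $\Phi_{J,0}$ in those coordinates that vanishes on all such differences. Choose successive partial derivatives $\Phi_{J,1},\Phi_{J,2},\dots$ ending in a nonzero constant, and scale the chain so that this constant is $1$. Fix also a finite set of linear forms $\ell$ whose $i$-th powers span $\cP_i$ for every $i\le D$. All these choices depend only on $k$.

Suppose that, for each $J$, $\phi_J$ is a linear functional of norm $1$ on $\cP_D$ that involves only the coordinates in $J$. Then
\begin{equation}\label{eq:inj}
\max_{J,\ell}|\phi_J(\ell^iw)|\ge c\norm w\qquad(k<i\le D,\ w\in\cP_{D-i}).
\end{equation}
Indeed, for $w\ne0$ the forms $\ell^iw$ span $w\cP_i$, which has dimension at least $e+1$. This space projects onto some set $J$ of $e+1$ coordinates, so $\phi_J$ does not vanish on it. Compactness of the set of unit $w$ and unit $\phi_J$ gives a uniform $c$.

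\emph{Invariant.} After counterexamples $y_1,\dots,y_t$, let $\cU_t$ be the set of matrices $[y_1,\dots,y_t]\Xi$, where each column of $\Xi\in\R^{t\times u}$ has $\ell_1$ norm at most $1$. Set $\cU_0=\{0\}$. The columns of any $U\in\cU_t$ lie in the cube, so $\norm{h_U}\le C$. The procedure keeps indices $r_J$ such that
\begin{equation}\label{eq:inv}
\max_{U\in\cU_t}|\Phi_{J,r_J}(h_U)|\ge\gamma^{C}\qquad\text{for every }J .
\end{equation}
Initially each $r_J$ is the end of its chain. Eq.~\ref{eq:inv} forces $r_J\ge1$. We will show that each counterexample lowers some $r_J$, so the number of stages is bounded. The exponents $C$ may increase from stage to stage, but they then depend only on $k$. Constant factors can be absorbed into powers of $\gamma$.

\emph{Choosing $U$.} For polynomials of bounded degree on a fixed convex body, the supremum norm of a product is at least a constant times the product of the norms. This follows from compactness, since a product of nonzero polynomials is nonzero. Apply it to the polynomials $\Phi_{J,r_J}(h_U)$ in the variables $\Xi$, each of which is bounded by $C$. It shows that a single $U\in\cU_t$ has $|\Phi_{J,r_J}(h_U)|\ge\gamma^C$ for all $J$. Measuring $T_h$ at all $D$-tuples of the counterexamples estimates $h_U$ uniformly on $\cU_t$, to within any fixed power of $\gamma$. So the procedure can find such a $U$, with a larger $C$.

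\emph{The proposal.} Expand $h(Us+zy)=\sum_{i=0}^Dz^ih_i(y)(s)$, where $h_i(y)\in\cP_{D-i}$. Then $h_0=h_U$ and $h_D(y)=h(y)$. Each coefficient of $h_i(y)$ is a constant multiple of $T_h$ evaluated at $i$ copies of $y$ and $D-i$ columns of $U$. In particular, it is bounded by $C$ on the cube. For $i\le k$, use Lemma~\ref{lem:had} to obtain $\hat h_i$, homogeneous of degree $i$ in $y$, with $\norm{\hat h_i(y)-h_i(y)}\le\beta$ on the cube. Here $\beta$ is a power of $\gamma$ chosen below.

Put $\Psi_J=\Phi_{J,r_J-1}$, and let $y\ell$ denote the matrix of $s\mapsto\ell(s)y$. Then $h_{U+zy\ell}=\sum_iz^i\ell^ih_i(y)$. Let $v_i(y)$ be the vector, indexed by $(J,\ell)$, of the coefficients of $z^i$ in $\Psi_J(h_{U+zy\ell})$. Taylor expansion at $h_0$ gives
\begin{equation}\label{eq:taylor}
v_i=A_i(h_0)h_i+\Theta_i(h_0,\dots,h_{i-1}),\qquad A_i(h_0)w=\big(\mathrm d\Psi_J(h_0)[\ell^iw]\big)_{J,\ell}.
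\end{equation}
Here $\Theta_i$ is a polynomial map from a finite list that depends only on $k$. It is homogeneous of weight $i$ when $h_l$ is given weight $l$.

The functional $\mathrm d\Psi_J(\hat h_0)$ involves only the coordinates in $J$, and one of its coefficients is $\Phi_{J,r_J}(\hat h_0)$. For small $\beta$, Eq.~\ref{eq:inj} thus shows that $A_i(\hat h_0)$ has a left inverse $A_i^+$ of norm at most $\gamma^{-C}$ for each $i>k$. Define successively
\[
\hat h_i=-A_i^+\,\Theta_i(\hat h_0,\dots,\hat h_{i-1})\qquad(k<i\le D),
\]
and propose $\hat h=\hat h_D$. By weighted homogeneity, it is a form of degree $D$ in $y$.

\emph{Progress.} Let $y=y_{t+1}$ be a counterexample, and put $\nu=\max_J\max_{U'\in\cU_{t+1}}|\Psi_J(h_{U'})|$. As a polynomial in $\Xi$, each $\Psi_J(h_{U'})$ has bounded degree and boundedly many variables. Its coefficients are therefore at most $C\nu$, and so $\norm{v_i(y)}\le C\nu$. By Eq.~\ref{eq:taylor}, for $i>k$,
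\[
h_i-\hat h_i=A_i^+\big[v_i+(A_i(\hat h_0)-A_i(h_0))h_i+\Theta_i(\hat h_0,\dots,\hat h_{i-1})-\Theta_i(h_0,\dots,h_{i-1})\big].
\]
Induction on $i$ gives first $\norm{\hat h_i(y)}\le\gamma^{-C}$, and then $\norm{h_i(y)-\hat h_i(y)}\le\gamma^{-C'}(\beta+\nu)$. The exponent $C'$ does not depend on $\beta$. Enlarge it if necessary and take $\beta=\gamma^{C'+2}$. Since $|h(y)-\hat h(y)|\ge\gamma$, we obtain $\nu\ge\gamma^{C'+2}$. By measuring $T_h$ on tuples of counterexamples, the procedure finds a $J$ for which the inner maximum is at least $\gamma^{C'+3}$. It lowers that $r_J$. Since $\cU_t\subseteq\cU_{t+1}$, Eq.~\ref{eq:inv} is restored.

In all, we estimated boundedly many numbers and multilinear forms of order at most $k$, each to within $\gamma^C$. Lemma~\ref{lem:had} and a union bound give the stated cost and probability.
\end{proof}

We find counterexamples by solving a smaller instance of the same problem. The next lemma merges mask pixels with random signs, as in \cite{CCF}. Related random restrictions are used to maximize multilinear forms in \cite{KN}.

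\begin{lem}\label{lem:sketch}
Let $1\le R\le n$ be an integer and $n'=D\lceil n/R\rceil$. There is a random linear map $S:[-1,1]^{n'}\to[-1,1]^n$ such that each fixed form $q$ of degree $D$ satisfies $\norm{q\circ S}_\infty\ge c_2R^{-k}\norm q_\infty$ with probability at least $c$. Here $0<c_2\le1$ depends only on $k$.
\end{lem}
\begin{proof}
Split the coordinates into $\lceil n/R\rceil$ blocks of size at most $R$. Let $S_1$ copy its $a$-th input to all coordinates of block $a$, and then multiply each coordinate by an independent uniform sign. Let $v\in\R^n$ have blocks $v_a$. Khintchine's inequality and the triangle inequality give
\[
\E\norm{S_1^\T v}_1\ge c\sum_a\norm{v_a},\qquad\big(\E\norm{S_1^\T v}_1^2\big)^{1/2}\le\sum_a\norm{v_a}.
\]
Also $\sum_a\norm{v_a}\ge\norm v_1/\sqrt R$. By the Paley--Zygmund inequality, $\norm{S_1^\T v}_1\ge c\norm v_1/\sqrt R$ with probability at least $c$.

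Take independent copies $S_1,\dots,S_D$, and start from $|T_q(x,\dots,x)|=\norm q_\infty$. For $i=1,\dots,D$ in turn, replace the $i$-th argument by $S_iz_i$ for the best sign vector $z_i$. With conditional probability at least $c$, each step keeps a fraction $c/\sqrt R$ of the value. Set $S(z_1,\dots,z_D)=\frac1D\sum_iS_iz_i$. By Eq.~\ref{eq:polar}, $|T_q(S_1z_1,\dots,S_Dz_D)|\le C\norm{q\circ S}_\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:nonlin}]
Consider $M$ members of $\cS_n$ that are measured simultaneously on the cube with $\tau$-subgaussian errors. Let $K(n)$ be the least number such that, for all $\ve\le\tau$, some algorithm with at most $K(n)n^D\tau^2/\ve^2$ measurements returns $M$ forms of degree $D$, each of which is $\ve$-accurate with probability at least $3/4$. The failure probability per pixel can be lowered to $p$ at a cost factor $O(\ln(1/p))$. To do so, repeat with accuracy $\ve/3$ and, for each pixel, choose an estimate within $2\ve/3$ of more than half the estimates. It thus suffices to prove
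\begin{equation}\label{eq:K}
K(n)\le CM^a(\ln3n)^C,\qquad a=1/k+\zeta\le1 .
\end{equation}
Choose a constant $0<\alpha\le1/2$ with $(k+1)C_1\alpha\le k-1/a$. Lemma~\ref{lem:had} gives $K(n)\le Cn$, which handles $n\le CM^a$. For larger $n$, set
\[
R=\lceil n^\alpha\rceil,\qquad I=\lceil1/(2\alpha)\rceil,\qquad\ve_i=R^{I-i}\ve\quad(0\le i\le I).
\]
The dimension in Lemma~\ref{lem:sketch} satisfies $n'\le2Dn/R\le n^{1-\alpha/2}$.

\emph{Tests.} Draw a bounded number of batches, each consisting of a bounded number of independent maps $S$. For each $S$, recursively learn the $M$ forms $f\circ S\in\cS_{n'}$ to accuracy $c_2R^{-k}\ve/4$. This costs at most
\[
CK(n')(n')^DR^{D}\rho\le CK(n')n^D\rho
\]
measurements, shared by all pixels.

Now fix a pixel with target $f$. To test a form $q$ at level $i$, take a batch not yet used for this pixel. Look for $S$ in the batch and $z$ in the cube at which $q(Sz)$ differs from the estimate of $f(Sz)$ by at least $c_2R^{-k}\ve_i/2$. Suppose the recursive estimates are accurate. If such a pair exists, then $y=Sz$ satisfies
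\begin{equation}\label{eq:cex}
|f(y)-q(y)|\ge c_2R^{-k}\ve_i/4 .
\end{equation}
If none exists, accept $q$. In that case $\norm{(f-q)\circ S}_\infty<c_2R^{-k}\ve_i$ throughout the batch. The form $q$ will be independent of the unused batch. So Lemma~\ref{lem:sketch} shows that a form with $\norm{f-q}_\infty>\ve_i$ is accepted with probability exponentially small in the batch size.

\emph{Phases.} Since $\ve_0\ge\sqrt n\,\ve$, Lemma~\ref{lem:had} gives initial estimates of accuracy $\ve_0$ from $Cn^D\rho$ shared measurements. Phase $i=1,\dots,I$ starts from an estimate of accuracy $\ve_{i-1}$. Choose any $g\in\cS_n$ within $\ve_{i-1}$ of that estimate; one exists because $f$ qualifies. Run Lemma~\ref{lem:eq} with
\[
h=\frac{f-g}{2\ve_{i-1}},\qquad\sigma=\tau/\ve,\qquad\gamma=c_2R^{-k-1}/8 .
\]
For each proposal $\hat h$, test $q=g+2\ve_{i-1}\hat h$ at level $i$. By Eq.~\ref{eq:cex}, a rejection supplies a valid counterexample. Hence some $q$ is accepted after boundedly many tests, and it becomes the new estimate.

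The number of tests per pixel is bounded in terms of $k$ and $I$ alone, and this fixes the number of batches. Next choose the batch size, and then the constant failure probabilities of all subroutines, so that each pixel fails with probability at most $1/4$. The final accuracy is $\ve_I=\ve$. The phases use $CM\rho R^{(k+1)C_1}n^{k+1}$ measurements over all pixels. Dividing the total by $n^D\rho$ and using $n\ge M^a$, we get
\[
K(n)\le C\big(K(n')+1+Mn^{1-1/a}\big)\le C\big(K(n')+M^a\big).
\]
The recursion has depth $O(\ln\ln n)$, which proves Eq.~\ref{eq:K}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nonlin}]
The first term is in Theorem~\ref{thm:fixed}, and it covers bounded $N$. For the second, we make the pixels compete for light and then apply the posterior-trace argument of \cite{DMVV} to the darkest one.

Let $q$ be the power of two with $N/4k<q\le N/2k$. Take disjoint blocks $b^1,\dots,b^{2k}$ of $q$ mask coordinates. Label $M'=\min\{M,q^k\}$ pixels by distinct tuples $j\in\{1,\dots,q\}^k$, leave the others dark, and put
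\[
a_j(b)=\prod_{l=1}^k\frac{\ang{H_{j_l},b^l}}q .
\]
Then $\max_b|a_j(b)|\ge2^{-k}$, while $\sum_ja_j(b)^2\le\prod_l(\norm{b^l}^2/q)\le1$. Let $W_j$ be independent $k$-linear forms in $b^{k+1},\dots,b^{2k}$ with independent standard Gaussian coefficients. Put $\mu=K\ve q^{-(k+1)/2}$ for a large constant $K$, and
\[
P_j=Ba_j+\frac{\mu W_j}{2B},\qquad f_j=B^2a_j^2+\mu a_jW_j+\frac{\mu^2W_j^2}{4B^2}.
\]
Use independent $\mathcal N(0,\tau^2)$ noise. As $B\to\infty$, the last term tends to zero uniformly in $b$. Deleting it changes the joint law of the $W_j$ and any $m$ responses by $o(1)$ in total variation, uniformly over learners. So we may delete it, and the learner is still $2\ve$-accurate with probability at least $0.7$. The posterior of each $W_j$ is now Gaussian.

Suppose $m\le M'\tau^2/\mu^2$, and condition on the run. Some pixel has $\sum_ta_j(b_t)^2\le m/M'$. Its posterior covariance $\Sigma\preceq I$ satisfies
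\[
\operatorname{tr}\Sigma^{-1}\le q^k\Big(1+\frac{\mu^2m}{\tau^2M'}\Big)\le2q^k,
\]
so $\operatorname{tr}\Sigma\ge q^k/2$. Averaging over sign vectors gives $x_2,\dots,x_k$ such that the variances of the $q$ coefficients of the linear form $W_j(\cdot,x_2,\dots,x_k)$ sum to at least $q^k/2$. Each variance is at most $q^{k-1}$, so at least $q/3$ of them are at least $q^{k-1}/4$. A guess for one such coefficient errs by less than $cq^{(k-1)/2}$ with probability at most $0.1$. By Markov's inequality, any estimate of the coefficient vector has $\ell_1$ error at least $cq^{(k+1)/2}$ with probability at least $0.8$.

On the other hand, let $\hat W$ be any $k$-linear form for which $B^2a_j^2+\mu a_j\hat W$ is within $2\ve$ of $\hat f_j$. When the learner is accurate, $\hat W$ exists and $|\hat W-W_j|\le C\ve/\mu$ on all masks. By multilinearity the same holds on sign vectors, with a larger $C$. The $\ell_1$ error is then at most $Cq^{(k+1)/2}/K$, a contradiction for large $K$. Hence $m>M'\tau^2/\mu^2\ge c\rho N^{k+1}\min\{M,N^k\}$.
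\end{proof}

The fields in these lower bounds are real. Adding a known, purely imaginary multiple of $\sum_lb_l$ to each field only adds a known term to its intensity. So for $d\ge1$ the lower bounds persist when the linear part of the field is arbitrarily dominant.

\section{Conclusion}
\subsection{Results}
Theorem~\ref{thm:lin} gives the sample complexity of linear optical PUFs up to a constant factor, jointly in $N$, $M$, $\tau$, $\ve$ and $\delta$. At constant confidence, one camera pixel costs $\Theta(\rho N^2\ln N)$ CRPs, and the logarithm is necessary. From $M=N$ on, nonadaptive challenges are optimal.

For weakly nonlinear media, Theorem~\ref{thm:fixed} lowers the exponent $8d+4$ of \cite{AGD} to $4d+3$ in polynomial time, which is optimal for nonadaptive challenges. Theorem~\ref{thm:nonlin} lowers it to the optimal $4d+2$ for fixed $M$. Taking $M=N^k$ in its lower bound shows that the exponent of $M$ in the upper bound of Eq.~\ref{eq:nl} cannot be replaced by a constant below $1/k$. As in \cite{AGD}, the upper bounds extend to non-integrated PUFs by treating each laser orientation separately.

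\subsection{Future Work}
The adaptive algorithm for $d\ge1$ maximizes polynomials and projects onto $\cS_n$, and we do not know how to make it run in polynomial time. For $d\ge1$, the logarithmic factors and the exact dependence on $M$ between $1$ and $N^k$ also remain open. Our lower bounds are worst-case statements about the polynomial model, so a particular family of materials may be easier to learn. Strongly nonlinear media lie outside that model and are not covered here.

\end{document}
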